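\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Failure of the equivalence conjecture]{Enstrophy Preserving Feedback and the Failure of Gallavotti's Equivalence Conjecture at Fixed Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The feedback which keeps the enstrophy constant turns the sabra shell model, or the Navier--Stokes equations, into Gallavotti's reversible equation. Gallavotti conjectured that, at fixed viscosity and as the Galerkin cutoff is removed, the viscous and reversible equations give the same averages to all observables of finitely many modes. We disprove this form of the conjecture. We first show that it forces the enstrophy of the limiting viscous flow to be constant. For the Navier--Stokes equations on a two or three dimensional torus, with any fixed viscosity and a Baire generic smooth force, we prove that a solution defined for all times with constant enstrophy is steady. For such forces equivalence therefore fails in every non-steady regime, and on suitable rectangular tori we construct attracting flows of this kind. For the standard sabra model, forced on the second shell slightly above its first instability, equivalence fails already for the mean injected power, for every cutoff $N\ge5$ and every ergodic reversible state. The forms of the conjecture in which the viscosity tends to zero are not decided here.
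\end{abstract}
\maketitle

\section{Introduction}
Shell models keep the quadratic, energy conserving structure of the fluid equations and allow only neighbouring scales to interact. The sabra model was introduced in \cite{Lvov} and its existence theory is due to Constantin, Levant and Titi \cite{CLT}. Following the work of Barbu and Sritharan \cite{BS} on the Navier--Stokes equations, Biswas and Dharmatti \cite{BD} constructed feedback controllers which keep this model in a given convex set. Their main example is a ball of bounded enstrophy. On the boundary of the ball, the controller of \cite[Example 4.1]{BD} is
\begin{equation}\label{feedback}
g=-\frac{(f-\nu Au-B(u,u),Au)}{|Au|^2}\,Au .
\end{equation}
One would like to know what this controller does to the rest of the flow. If the enstrophy is held at its natural mean value, are the statistics of the large scales unchanged?

This question has a history outside control theory. The feedback \eqref{feedback} replaces $\nu$ by a coefficient $\alpha(u)$ which is odd in $u$, so the closed loop system is reversible in time. It is the equation proposed by Gallavotti \cite{G96,G97}, who conjectured that it is statistically equivalent to the viscous equation, as the microcanonical ensemble is to the canonical one. The original conjecture concerns the limit of large Reynolds number. In its later form \cite{G20,G21,MBCGL} the viscosity is fixed and arbitrary, and removing the Galerkin cutoff plays the role of the thermodynamic limit. Equivalence has been tested numerically for shell models in \cite{BPV,BCDGL} and for three dimensional flows in \cite{MBCGL}. The last paper found that the agreement deteriorates near the dissipation scale, and proposed a restriction to larger scales. We know of no earlier proof or disproof.

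In this work we show that the conjecture at fixed viscosity is false. The starting point is that equivalence forces the limiting viscous flow to have constant enstrophy (Theorem \ref{criterion}). The main task is to understand this condition without any information on the dynamics. For the two and three dimensional Navier--Stokes equations on a torus, with a generic smooth force, we prove that only steady flows satisfy it (Theorem \ref{generic}). No hyperbolicity, ergodicity or smallness of the Reynolds number is assumed. Attracting periodic flows on suitable tori then give counterexamples in which the viscous state is the one actually observed (Theorem \ref{nsexample}). For the standard sabra model near its first instability we prove more. The viscous flow pulsates, the reversible equation at the same enstrophy has an attracting laminar state, and no ergodic reversible state has the right mean injected power (Theorem \ref{sabra}).

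The proof of Theorem \ref{generic} uses a weak force of very high frequency. Its effect on the enstrophy is much larger than its effect on the large scale motion, so it changes the observable while almost preserving the dynamics. The expansion involved is of the type used for large scale instabilities \cite{FSS}. It is combined with a counting argument modelled on the embedding theorems of \cite{SYC} and with Ladyzhenskaya's covering argument \cite{Lad}.

The paper is organized as follows. Section 2 gives the functional setting and states the conjecture. Section 3 contains the necessary condition for equivalence and the counterexample for the sabra model. Section 4 treats the Navier--Stokes equations and ends with an example. We conclude with the questions which remain open.

\section{Functional setting}
We treat two models in the same notation. In both, $H$ is a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and $A$ is a positive operator with compact inverse. We put $V=D(A^{1/2})$ and $\|u\|=|A^{1/2}u|$, and call $\|u\|^2$ the enstrophy. The projection on the first $N$ eigenspaces of $A$ is $P_N$.

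For the \emph{sabra model}, $H=l^2(\mathbb C)$, $(u,v)=\re\sum u_n\bar v_n$ and $(Au)_n=k_n^2u_n$, where $k_n=k_0\lambda^n$ and $\lambda>1$. With $a+b+c=0$ and $u_{-1}=u_0=0$,
\[
B(u,u)_n=-i\left(ak_{n+1}u_{n+2}\bar u_{n+1}+bk_nu_{n+1}\bar u_{n-1}-ck_{n-1}u_{n-1}u_{n-2}\right).
\]

For the \emph{Navier--Stokes equations} on a rectangular torus $\mathbb T^d$, $d=2,3$, the space $H$ consists of the divergence free $L^2$ fields of zero mean. Here $A=-\Delta$ and $B(u,v)=\mathcal P(u\cdot\nabla v)$, where $\mathcal P$ is the Leray projection. Forces are taken in $\mathcal F=H\cap C^\infty$, with the $C^\infty$ topology.

The force $f\in H$ never depends on time. On $P_NH$ we consider the viscous equation
\begin{equation}\label{visc}
\frac{du}{dt}+\nu Au+P_NB(u,u)=P_Nf,
\end{equation}
and the closed loop system produced by \eqref{feedback},
\begin{equation}\label{rev}
\frac{du}{dt}+\alpha(u)Au+P_NB(u,u)=P_Nf,\qquad \alpha(u)=\frac{(f-B(u,u),Au)}{|Au|^2}.
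\end{equation}
The second equation preserves each sphere $\|u\|=\rho>0$. Equation \eqref{visc} without $P_N$ is called the full equation. A strong solution defined for all $t\in\mathbb R$ is called \emph{complete}.

We use the following standard facts; see \cite{CLT} and \cite{FMRT}.
\begin{enumerate}
\item[(P1)] For $u\in V$ we have $(B(u,u),u)=0$ and $\|B(u,u)\|_{V'}\le C\|u\|^2$. For fixed $M$, the function $(B(u,u),P_Mu)$ is continuous on $H$.
\item[(P2)] For each $\rho$ there is $t_0>0$ such that the strong solution operator $S(t)$, $0<t\le t_0$, of the full equation is defined on the ball $\|u\|\le\rho$. It is continuous there for the topology of $H$ and maps the ball onto a compact subset of $V$. If $u_N\in P_NH$ converges in $H$ to a point $u$ of the ball, then the solution of \eqref{visc} starting at $u_N$ converges in $H$ to $S(t)u$.
\end{enumerate}

\begin{defi}
A \emph{stationary state} is an invariant Borel probability measure, and $\av{O}_\mu=\int O\,d\mu$. A \emph{local observable} is a continuous function of $P_Mu$, for some fixed $M$.
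\end{defi}

\begin{defi}\label{defE}
Fix $\nu>0$ and $f\ne0$. Let $\mu_N$ be stationary states of \eqref{visc} and put $\rho_N^2=\av{\|u\|^2}_{\mu_N}$. The sequence $(\mu_N)$ has \emph{property \textup{(E)}} if there are stationary states $m_N$ of \eqref{rev} on the spheres $\|u\|=\rho_N$ such that
\[
\av{O}_{\mu_N}-\av{O}_{m_N}\longrightarrow0\quad(N\to\infty)
\]
for every local observable $O$.
\end{defi}

The conjecture at fixed viscosity asserts (E) when the $\mu_N$ describe the time averages on an attractor, and it asks the same of the $m_N$. Definition \ref{defE} allows any $m_N$, so the failure of (E) does not depend on how reversible states are selected.

The energy balance of \eqref{visc} shows that the $\mu_N$ are carried by a fixed ball of $H$. Averaging the energy balances of the two equations gives
\begin{equation}\label{power}
\av{(f,u)}_{\mu_N}=\nu\rho_N^2,\qquad \av{(f,u)}_{m_N}=\av{\alpha}_{m_N}\rho_N^2 .
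\end{equation}
Thus $\rho_N$ is bounded and $(\mu_N)$ is tight in $H$. Its weak limit points are called \emph{limit states}.

\section{Equivalence Problem}
The enstrophy is not a local observable, but it is an increasing limit of local observables. This has the following consequence in all the models of Section 2.

\begin{thm}\label{criterion}
Suppose that $(\mu_N)$ has property \textup{(E)}. Then every point in the support of a limit state lies on a complete solution of the full equation whose enstrophy is constant in time.
\end{thm}

\begin{proof}
Let $\mu_N\to\mu$ along a subsequence. By \eqref{power}, $\rho_N\to\rho$, where $\nu\rho^2=\av{(f,u)}_\mu$. For $\rho'>\rho$, the local observable $(\|P_Mu\|-\rho')_+$ vanishes on the support of $m_N$ when $N$ is large. By (E) its $\mu$-average is zero. Letting $M\to\infty$ and $\rho'\to\rho$, we get $\|u\|\le\rho$ almost surely for $\mu$.

Average the balance of $|P_Mu|^2$ with respect to $\mu_N$ and let $N\to\infty$. By (P1),
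\[
\av{\nu\|P_Mu\|^2+(B(u,u),P_Mu)-(f,P_Mu)}_\mu=0 .
\]
The middle term equals $-(B(u,u),u-P_Mu)$ and is bounded by $C\rho^2\|u-P_Mu\|$. Dominated convergence gives $\av{\|u\|^2}_\mu=\rho^2$. Hence $\|u\|=\rho$ almost surely.

By (P2), $\mu$ is invariant under $S(t)$ for $t\le t_0$, and its support is compact in $V$. The topologies of $H$ and $V$ agree on this set, so $\|u\|=\rho$ on the whole support. Finally $S(t)$ maps the support onto itself. Each of its points can therefore be continued within it in both directions of time.
\end{proof}

A nonzero steady solution of \eqref{visc} also solves \eqref{rev}, with $\alpha=\nu$. Thus (E) holds when the $\mu_N$ are point masses at steady solutions. We now show that it breaks down at the first instability of the standard sabra model, and that the simplest observable detects this.

\begin{thm}\label{sabra}
Consider the sabra model with $\lambda=2$ and $(a,b,c)=(1,-\frac12,-\frac12)$, forced on the second shell only. Put
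\[
G=\frac{|f_2|}{\nu^2k_1^3},\qquad G_c=4\sqrt{3400/11}\approx70.3 .
\]
There is $G_1>G_c$ such that the following hold for $G_c<G<G_1$ and all $N\ge5$.
\begin{enumerate}
\item Equation \eqref{visc} has an attracting two dimensional torus, filled by periodic orbits which differ by a phase symmetry. Let $\mu_N$ be the stationary state on one of these orbits. The sequence $(\mu_N)$ does not have property \textup{(E)}.
\item On the sphere $\|u\|=\rho_N$, equation \eqref{rev} has an attracting steady state with $u_n=0$ for $n\neq2$.
\item Every ergodic stationary state $m$ of \eqref{rev} on this sphere satisfies
\[
\frac{\left|\av{(f,u)}_m-\av{(f,u)}_{\mu_N}\right|}{\av{(f,u)}_{\mu_N}}=\frac{|\av{\alpha}_m-\nu|}{\nu}\ge\frac{G-G_c}{200}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
By scaling and the phase symmetries we may take $\nu=k_1=1$ and $if_2=4W>0$, so that $G=4W$. For $v=iu$ the viscous equation is
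\begin{equation}\label{vn}
\dot v_n=-2^nv_{n+2}\bar v_{n+1}+2^{n-2}v_{n+1}\bar v_{n-1}+2^{n-3}v_{n-1}v_{n-2}-4^{n-1}v_n+4W\delta_{n2}.
\end{equation}
It has the laminar solution $W\phi_2$, where $\phi_2$ is the second basis vector. It commutes with complex conjugation and with the rotations $v_n\mapsto e^{i\chi_n\theta}v_n$, where $\chi_1=1$, $\chi_2=0$ and $\chi_{n+2}=\chi_{n+1}+\chi_n$. These generate the group $O(2)$. We write $v=W\phi_2+w$.

We shall use the centre manifold theorem for semilinear parabolic equations, with its exponential attraction property \cite[Chapter 6]{Henry}. All the cutoffs can be treated on one space, by composing the nonlinearity with $P_N$ on both sides. The linear part and the cubic coefficients computed below are the same for all $N\ge5$, and the derivatives of the nonlinearity are bounded uniformly. Hence all neighbourhoods and remainders are uniform in $N$.

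\emph{Step 1: the linear problem.} The linearization damps $w_2$ at rate $4$, and $w_n$ at rate $4^{n-1}$ for $n\ge5$. On $(w_1,w_3,w_4)$ it is the matrix
\[
L=\begin{pmatrix}-1&-2W&0\\ W&-16&2W\\ 0&2W&-64\end{pmatrix},
\]
with characteristic polynomial $s^3+81s^2+(1104-2W^2)s+1024+124W^2$. At $W_c=G_c/4$ its roots are $-81$ and $\pm i\omega$, where $\omega^2=5344/11$. Right and left eigenvectors for $i\omega$ are $\varphi=(p,1,q)$ and $\psi=(-p/2,1,q)$, where
\[
p=\frac{-2W_c}{1+i\omega}\approx-0.07223+1.59200i,\qquad q=\frac{2W_c}{64+i\omega}\approx0.49115-0.16915i .
\]
We have $|p|^2=160/63$ and $|q|^2=17/63$. Put
\[
\mathcal N=\psi\cdot\varphi=1-p^2/2+q^2\approx2.47724-0.05117i .
\]
The critical eigenvalue $s(W)$ has derivative $\sigma=2(p+2q)/\mathcal N$ at $W_c$, and $\re\sigma\approx0.71354$. On the centre space, $(w_1,w_3,w_4)=z_+\varphi+\bar z_-\bar\varphi$. By symmetry the normal form is
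\begin{equation}\label{nf}
\dot z_\pm=z_\pm\left(s(W)+\gamma_1|z_\pm|^2+\gamma_2|z_\mp|^2\right)+\text{higher order terms}.
\end{equation}

\emph{Step 2: the viscous equation.} Only $w_2$ and $w_5$ are excited at second order. Their sources are $w_3\bar w_1-4w_4\bar w_3$ and $4w_3w_4$. To this order,
\begin{align*}
w_2&=\tfrac14(\bar p-4q)|z_+|^2+\tfrac14(p-4\bar q)|z_-|^2+2\re(hz_+z_-),\\
w_5&=\frac{4q}{256+2i\omega}z_+^2+\frac{\re q}{32}z_+\bar z_-+\frac{4\bar q}{256-2i\omega}\bar z_-^2 ,
\end{align*}
where $h=(p-4q)/(4+2i\omega)\approx0.04688+0.05046i$. They act on the shells $1,3,4$ through the vector
\[
\left(-2\bar w_2w_3,\ \ w_2w_1+2\bar w_2w_4-8w_5\bar w_4,\ \ 2w_2w_3+4w_5\bar w_3\right).
\]
Apply $\psi/\mathcal N$ and collect the resonant terms. With $\beta=\frac14\re(p-4q)\approx-0.50921$, we obtain $\gamma_1=\beta\sigma+c_1$ and $\gamma_2=\beta\sigma+c_2+c_3$, where
\[
c_1=\frac{4q(4q-8\bar q)}{(256+2i\omega)\mathcal N},\qquad c_2=-\frac{q\re q}{8\mathcal N},\qquad c_3=\frac{2h\re(p+2q)}{\mathcal N}.
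\]
The real parts of $c_1,c_2,c_3$ are $-0.00866$, $-0.01225$ and $0.03367$, to the digits shown. Hence $\re\gamma_1\approx-0.3720$ and $\re\gamma_2\approx-0.3419$.

The Hopf theorem with $O(2)$ symmetry \cite[Chapter XVII]{GSS} states that, if $\re\sigma>0$ and $\re\gamma_1<-|\re\gamma_2|$, the standing waves $|z_+|=|z_-|=r$ bifurcate for $\epsilon=W-W_c>0$ and form an attracting torus of periodic orbits. Both inequalities hold, and
\[
r^2=-\frac{\epsilon\re\sigma}{\re(\gamma_1+\gamma_2)}+O(\epsilon^2).
\]
The time average $W_1$ of $\re v_2$ is $W+2\beta r^2+O(\epsilon^2)$. Therefore
\begin{equation}\label{W1}
W_1=W_c+\frac{\re(c_1+c_2+c_3)}{\re(\gamma_1+\gamma_2)}\,\epsilon+O(\epsilon^2),
\end{equation}
and the coefficient of $\epsilon$ is approximately $-0.0179$. In particular $W_1<W_c$.

The oscillating part of $\|P_5v\|^2$ is $16W_c\re\big((h-\tilde h)z_+z_-\big)+O(\epsilon^2)$, where
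\[
\tilde h=-\frac{p^2+16+64q^2}{8W_c}\approx-0.19253+0.07724i\ne h .
\]
The mean of $\|P_5v\|^2$ is $\rho_N^2+O(\epsilon^2)$. So, for a fixed fraction of the time, $\|P_5v\|^2$ exceeds $\rho_N^2$ by a fixed multiple of $\epsilon$. This never happens on the sphere $\|v\|=\rho_N$, which proves (1).

\emph{Step 3: the reversible equation near the laminar state.} Consider \eqref{rev} with force $4W\phi_2$ on the sphere $\|v\|=2W$, with $W$ close to $W_c$. Then $\alpha(W\phi_2)=1$, and the constraint reads
\begin{equation}\label{constraint}
8W\re w_2+\|w\|^2=0 .
\end{equation}
We use it to eliminate $\re w_2$. Near the laminar state $\alpha$ is a smooth function on $D(A)$, and $\alpha=1+O(|Aw|^2)$. After the change of time $d\tau=\alpha\,dt$, the equation is semilinear, with a smooth nonlinearity from $D(A)$ to $V$ and with the linearization of Step 1. So the centre manifold theorem applies in $D(A)$. Multiplying \eqref{nf} by a real factor $1+O(|z|^2)$ does not change the real parts of the cubic coefficients, and we may compute these in the original time.

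At second order $\im w_2$ and $w_5$ are as before. Since $|p|^2+16+64|q|^2=-4W_c\beta$, the constraint gives
\[
\re w_2=\tfrac12\beta\left(|z_+|^2+|z_-|^2\right)+2\re(\tilde hz_+z_-).
\]
The real part of the equation for $w_2$ now determines $\alpha$:
\[
\alpha-1=\frac{\beta}{2W_c}\left(|z_+|^2+|z_-|^2\right)+2\re(\tilde\alpha z_+z_-),\qquad
\tilde\alpha=\frac{(4+2i\omega)(h-\tilde h)}{4W_c},
\]
and $\tilde\alpha\approx0.03041+0.14855i$. The critical modes have the additional term $-(\alpha-1)Aw$. We have $\psi\cdot A\varphi/\mathcal N=W_c\sigma-i\omega$ and $\psi\cdot A\bar\varphi=32$. The new cubic coefficients are therefore
\[
\tilde\gamma_1=\frac{i\omega\beta}{2W_c}+c_1,\qquad
\tilde\gamma_2=\frac{i\omega\beta}{2W_c}+c_2+\frac{2\tilde h\re(p+2q)-32\tilde\alpha}{\mathcal N}.
\]
Their real parts, approximately $-0.00866$ and $-0.5078$, are both negative. For $W\le W_c$ close to $W_c$, the quantity $|z_+|^2+|z_-|^2$ thus decreases to zero in a fixed neighbourhood of the origin. So the laminar state is stable and attracts a ball of $D(A)$ whose radius is independent of $N$ and $W$.

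\emph{Step 4: a uniform ball of $V$ is attracted.} Let $\mathcal Q(v)$ denote the quadratic terms in \eqref{vn}. On the sphere, $|\mathcal Q(v)|\le C$. Hence $|\alpha||Av|\le C$ and $|\dot v|\le C$, and \eqref{constraint} gives $\big|\frac d{dt}\|w\|^2\big|\le C$. Put
\[
Y=\sum_{n\ge5}k_n^4|w_n|^2,\qquad Z=\sum_{n\ge5}k_n^2|w_n|^2 .
\]
The expression $(\mathcal Q(v),Av)$ is bounded by $C\sum k_n^3|v_{n-1}v_nv_{n+1}|$, and each product contains at least two entries of $w$. For small $\|w\|$ we get $\alpha|Av|^2=16W^2+O(\|w\|^2)$, so $\alpha\ge c/(1+Y)$. The triads which meet a shell $n\ge5$ do not contain the second shell. Thus
\[
\dot Z\le-\frac{2cY}{1+Y}+C\|w\|^3 .
\]
Given $\eta\in(0,1)$, choose $\delta_1$ so small that $\dot Z\le-c\eta/2$ whenever $Y\ge\eta$ and $\|w\|\le\delta_1$. Let $\|w(0)\|\le\delta$, with $\delta$ small enough that $\|w\|\le\delta_1$ up to the time $4\delta^2/(c\eta)$. Since $0\le Z(0)\le\delta^2$, we must have $Y<\eta$ at some earlier time, and then $|Aw|^2\le\eta+64\delta_1^2$. For small $\eta$ and $\delta_1$, Step 3 applies from that time on. So there is $\delta>0$, independent of $N$ and of $W\le W_c$ near $W_c$, such that $\|w(0)\|\le\delta$ implies $w(t)\to0$.

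By Poincar\'e recurrence, an ergodic state is either the laminar point mass or is carried by the set $\|w\|>\delta$. From \eqref{power} and \eqref{constraint}, $\av\alpha=1-\av{\|w\|^2}/(8W^2)$. Consequently
\begin{equation}\label{gap}
\av\alpha=1\qquad\text{or}\qquad\av\alpha\le1-\frac{\delta^2}{8W^2}.
\end{equation}

\emph{Step 5: comparison.} Return to $W=W_c+\epsilon$. By \eqref{power}, $\rho_N^2=4WW_1$. Let $\alpha_0=\sqrt{W/W_1}$. Dividing $v$ by $\alpha_0$ and multiplying time by $\alpha_0$ transforms \eqref{rev} on the sphere $\|v\|=\rho_N$ into the system of Step 3 with parameter $W_1$. Since $W_1<W_c$, this proves (2). By \eqref{gap}, an ergodic state has
\[
\av\alpha=\alpha_0\qquad\text{or}\qquad\av\alpha\le\alpha_0\left(1-\delta^2/(8W_1^2)\right).
\]
By \eqref{W1}, $\alpha_0-1$ lies between $0.028\epsilon$ and $0.030\epsilon$ for small $\epsilon$. In both cases $|\av\alpha-1|\ge\epsilon/50=(G-G_c)/200$. Together with \eqref{power}, this proves (3).
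\end{proof}

At the steady state in (2) we have $\alpha>\nu$. There $-g$ lies in the normal cone to the enstrophy ball, as the theory in \cite{BD} requires.

\section{Navier--Stokes Equations}
We now show that, for most forces, the condition in Theorem \ref{criterion} leaves only the steady flows.

\begin{thm}\label{generic}
Let $\mathbb T^d$ be any rectangular torus, $d=2,3$, and let $\nu>0$. There is a residual set of forces in $\mathcal F$ for which every complete solution with constant enstrophy is steady. For these forces, $(\mu_N)$ can have property \textup{(E)} only if all its limit states are carried by steady solutions.
\end{thm}

The second assertion follows from the first and Theorem \ref{criterion}. By scaling we take $\nu=1$. Fix $\rho,\eta>0$ and an integer $s_0\ge6$. Let $\mathcal K(f)$ be the set of complete solutions with force $f$ such that
\[
\|u(t)\|\le\rho\quad(t\in\mathbb R),\qquad|\dot u(0)|\ge\eta .
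\]
By parabolic regularity, complete solutions with $\|u\|\le\rho$ have $u$ bounded in $H^7$ and $\dot u$ bounded in $H^5$. The bounds depend only on $\rho$ and on a bound for $f$ in $H^{s_0}$. In particular $\mathcal K(f)$ is compact in $C^1_{\rm loc}(\mathbb R;V)$. If $f_n\to f$ in $H^{s_0}$ and $u_n\in\mathcal K(f_n)$, then a subsequence converges to an element of $\mathcal K(f)$.

We first describe the perturbations. Let $\Lambda$ be the dual lattice of the torus and $\kappa_0$ the length of its shortest nonzero vector. A \emph{wave} is a triple $(a,n,e)$, where $a$ is a real trigonometric polynomial, $n\in\Lambda\setminus\{0\}$, and $e$ is a unit vector orthogonal to $n$. Take finitely many waves $(a_j,n_j,e_j)$, with $n_j\ne\pm n_l$ for $j\neq l$, and weights $\theta_j\in[0,1]$. For a large integer $K$ put $s=s_0+3$, $\varepsilon=K^{-s}$ and
\begin{gather*}
W_j=\mathcal P\big(a_je_j\cos(Kn_j\cdot x)\big),\qquad W=\sum_j\sqrt{\theta_j}\,W_j,\\
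f_{K,\theta}=f+\varepsilon AW+\varepsilon^2B(W,W).
\end{gather*}
Then $f_{K,\theta}\to f$ in $H^{s_0}$, uniformly in $\theta$. Define
\[
Q_j(u)=\frac12\int a_j^2\,\frac{(n_j\cdot u)^2}{|n_j|^2}\,dx,\qquad
L_j(u)=\frac12\int a_j^2\;e_j\cdot(e_j\cdot\nabla)u\,dx .
\]

\begin{lem}\label{response}
Let $u$ be a complete solution with force $f_{K,\theta}$ and $\|u\|\le\rho$. Let $\bar u$ be its part with frequencies $|\xi|\le\kappa_0K/2$. Then $u-\bar u\to0$ in $C^1(\mathbb R;V)$ and, for each fixed trigonometric polynomial $b$,
\begin{gather}
\big|\dot{\bar u}+A\bar u+B(\bar u,\bar u)-f\big|=O(\varepsilon^2/K),\label{ra}\\
\|u\|^2=\|\bar u\|^2+\varepsilon^2\Big(\|W\|^2-\sum_j\theta_j(Q_j+2L_j)(\bar u)+O(1/K)\Big),\label{rb}\\
\varepsilon^{-1}(u,AW_j)=(W,AW_j)-\sqrt{\theta_j}\,(Q_j+L_j)(\bar u)+O(1/K),\label{rc}\\
\varepsilon^{-1}\int b\cos(Kn_j\cdot x)|u|^2dx=\sqrt{\theta_j}\int a_jb\;e_j\cdot\bar u\,dx+O(1/K).\label{rd}
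\end{gather}
All estimates are uniform in $t$, $\theta$ and $u$.
\end{lem}

\begin{proof}
For $\xi\in\Lambda$ put $\omega(\xi)=1+\min_{n\in\Lambda}(|\xi-Kn|+|n|)$. This weight is subadditive, and $|\xi|/K\le\omega(\xi)\le1+|\xi|$. Call $\xi$ low if $|\xi|\le\kappa_0K/2$, and high otherwise. On low frequencies $\omega(\xi)\ge|\xi|$. Put
\[
[z]_m=\sum_\xi\omega(\xi)^m\sup_t|\hat z(t,\xi)|.
\]
We write $z=\mathcal O(\gamma)$ if $[z]_m\le C_m\gamma$ for every $m$, and call $z$ negligible if it is $\mathcal O(K^{-l})$ for every $l$.

These orders multiply under products. A derivative costs at most a factor $K$, and costs nothing on low frequencies. On high frequencies $A^{-1}$ gains $K^{-2}$. For $\kappa_0K/5\le|\xi|\le4\kappa_0K/5$ we have $\omega(\xi)\ge cK$, so this part of an $\mathcal O(1)$ field is negligible. Hence, for $\mathcal O(1)$ fields, the high part of a product of two low fields is negligible, and so is the low part of a product of a low and a high field. Note that $f$ and $W$ are $\mathcal O(1)$, and that $W$ is high.

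Let $U(\xi)=\sup_t|\hat u(t,\xi)|$ and $U_1(\xi)=\sup_t|\partial_t\hat u(t,\xi)|$. Both are summable, uniformly in $K$. Duhamel's formula from $t=-\infty$ gives
\[
U(\xi)\le|\xi|^{-2}|\hat f_{K,\theta}(\xi)|+|\xi|^{-1}(U*U)(\xi),\qquad U_1(\xi)\le2|\xi|^{-1}(U*U_1)(\xi).
\]
As $\omega(\xi)\le C|\xi|$ for $\xi\ne0$, we get $[u]_m\le C_m(1+[u]_{m-1}^2)$ and $[\dot u]_m\le C_m[u]_{m-1}[\dot u]_{m-1}$. By induction, $u$ and $\dot u$ are $\mathcal O(1)$. In particular $\bar u$ is bounded in every Sobolev space.

Write $u-\bar u=y=\varepsilon(W+r)$. On high frequencies $|\xi|^{-1}\le C/K$, and the same formula gives, up to negligible terms,
\[
[y-\varepsilon W]_m\le\frac{C_m}K\big([y]_m+\varepsilon^2\big),\qquad[\dot y]_m\le\frac{C_m}K\big([\dot y]_m+[y]_m\big).
\]
Thus $r$ and $\dot r$ are $\mathcal O(1/K)$, which gives the first assertion. The low part of
\[
B(y,y)-\varepsilon^2B(W,W)=\varepsilon^2\mathcal P\operatorname{div}(W\otimes r+r\otimes W+r\otimes r)
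\]
is $\mathcal O(\varepsilon^2/K)$. So the low part of the equation gives \eqref{ra}. Its high part gives
\begin{equation}\label{req}
Ar=-B(\bar u,W)-B(W,\bar u)-B(\bar u,r)+\mathcal O(1/K).
\end{equation}
In particular $r=-A^{-1}B(\bar u,W)+\mathcal O(K^{-2})$.

We have $\bar u\cdot\nabla W_j=-K(n_j\cdot\bar u)a_je_j\sin(Kn_j\cdot x)+\mathcal O(1)$. Since $e_j\perp n_j$, the operator $A^{-1/2}\mathcal P$ acts on the main term as multiplication by $1/(K|n_j|)$, with relative error $O(1/K)$. Therefore
\[
|A^{-1/2}B(\bar u,W_j)|^2=Q_j(\bar u)+O(1/K),\qquad(B(W_j,\bar u),W_j)=L_j(\bar u)+O(1/K).
\]
The corresponding scalar products between different waves are negligible. Pair \eqref{req} with $W_j$, and use $(B(\bar u,W_j),W_j)=0$ and $-(B(\bar u,r),W_j)=(B(\bar u,W_j),r)$. We find
\[
(Ar,W_j)=-\sqrt{\theta_j}\,(Q_j+L_j)(\bar u)+O(1/K),
\]
which is \eqref{rc}. Also $\|r\|^2=\sum\theta_jQ_j(\bar u)+O(1/K)$. Expanding $\|u\|^2=\|\bar u\|^2+\varepsilon^2\|W+r\|^2$ gives \eqref{rb}. Finally $|u|^2=|\bar u|^2+2\varepsilon\bar u\cdot W+O(\varepsilon/K)$ pointwise, which gives \eqref{rd}.
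\end{proof}

By \eqref{ra} and \eqref{rb}, the perturbation changes the enstrophy at order $\varepsilon^2$ and the dynamics only at order $\varepsilon^2/K$. To use this we need many independent functions of time in \eqref{rb}. For a complete solution $u$, let $\mathcal V_1(u)$ be the linear span of the constant $1$ and the functions $t\mapsto(u(t),\phi)$. Let $\mathcal V_2(u)$ be the span of $1$ and the functions $t\mapsto\int b|u(t)|^2dx$. Here $\phi$ and $b$ range over vector and scalar trigonometric polynomials.

\begin{lem}\label{rank}
For every $f\in\mathcal F$ and every $m$ there is $f'\in\mathcal F$, arbitrarily close to $f$ in $H^{s_0}$, such that $\dim\mathcal V_2(u)\ge m$ for all $u\in\mathcal K(f')$.
\end{lem}

\begin{proof}
We first claim that, if $u$ is not steady and $\mathcal V_1(u)$ has finite dimension, then $Q(u(\cdot))\notin\mathcal V_1(u)$ for some wave. A finite dimensional space of functions is closed under pointwise limits. So $\mathcal V_1(u)$ has a basis $1,g_1,\dots,g_l$ in which each $g_k$ is a point value $u_i(\cdot,x)$. Suppose that the claim is false. Taking $n$ along a coordinate axis and $a^2$ a Fej\'er kernel, we get $g_k^2\in\mathcal V_1(u)$ for all $k$. The algebra generated by the $g_k$ is then spanned by the square free monomials, and has finite dimension. Each $g_k$ satisfies a polynomial equation and, being continuous, is constant. This is a contradiction.

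Since $\dot u(0)\neq0$, we always have $\dim\mathcal V_1\ge2$ on $\mathcal K(f)$. It therefore suffices to prove the following. If $\dim\mathcal V_1\ge l$ on $\mathcal K(f)$, then there is $f'$, arbitrarily close to $f$, with
\begin{equation}\label{step}
\dim\mathcal V_1\ge l+1\quad\text{and}\quad\dim\mathcal V_2\ge l\quad\text{on }\mathcal K(f').
\end{equation}
Linear independence of functions can be checked at finitely many times, and is an open condition. By the claim and the compactness of $\mathcal K(f)$, we can choose finitely many fields $\phi_k$ and finitely many waves such that, for every $u\in\mathcal K(f)$,
\begin{equation}\label{finite}
\dim\operatorname{span}\{1,(u,\phi_k)\}\ge l,\qquad\dim\operatorname{span}\{1,(u,\phi_k),Q_j(u)\}\ge l+1 .
\end{equation}
Add $d$ waves with $a=1$ whose vectors $e$ are the coordinate vectors. Replace the $n_j$ by multiples so that $n_j\ne\pm n_k$ for $j\neq k$; this does not change $Q_j$. Take all $\theta_j=1$.

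Suppose that \eqref{step} fails at $u_K\in\mathcal K(f_{K,\theta})$ along a sequence $K\to\infty$. We may assume $u_K\to u\in\mathcal K(f)$. The space $\mathcal V_1(u_K)$ contains $(u_K,\phi_k)$ and $L_j(u_K)$. By \eqref{rc}, it also contains functions converging to $Q_j(u)$. By \eqref{rd} for the added waves, $\mathcal V_2(u_K)$ contains functions converging to $(u,\phi_k)$. Now \eqref{finite} shows that $u_K$ satisfies \eqref{step} for large $K$, a contradiction.
\end{proof}

\begin{lem}\label{cover}
Given $C_0$, there is $D$ with the following property. Let $f\in H$, $T>0$ and $0<\delta<1$. The set of functions $z\in C^1(\mathbb R;H)\cap C(\mathbb R;D(A))$ which satisfy, for all $t$,
\[
\|z\|_{W^{1,\infty}}\le C_0,\qquad|\dot z+Az+B(z,z)-f|\le\delta,
\]
can be covered by $C\delta^{-D}$ sets of diameter at most $C_T\delta$ in $C([-T,T];V)$.
\end{lem}

\begin{proof}
The difference of two such functions solves a linear parabolic equation with bounded coefficients and a force of norm at most $2\delta$. Hence
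\[
\|z_1(t+1)-z_2(t+1)\|\le C_1\big(|z_1(t)-z_2(t)|+\delta\big),
\]
where $C_1$ depends only on $C_0$. The set $X$ of all values $z(t)$ is bounded and does not depend on $t$. Suppose that $X$ is covered by $n$ sets of diameter $r\ge\delta$ in $H$. By the last estimate it is covered by $n$ sets of diameter $2C_1r$ in $V$. Since $V\subset H$ is compact, it is covered by $Mn$ sets of diameter $r/2$ in $H$, where $M$ depends only on $C_1$. Iterating, we cover $X$ by $C\delta^{-D}$ sets of diameter $\delta$, with $D=\log_2M$. Group the functions according to $z(-T-1)$ and apply the parabolic estimate on $[-T-1,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\mathcal B_{\rho,\eta}$ be the set of $f\in\mathcal F$ for which $\mathcal K(f)$ contains a solution with constant enstrophy. It is closed. After a shift of time, every non-steady complete solution with constant enstrophy belongs to $\mathcal K(f)$ for some rational $\rho,\eta$. So it suffices to show that $\mathcal B_{\rho,\eta}$ has empty interior.

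A nonempty open subset of $\mathcal F$ contains the smooth elements of some open ball of $H^{s_0}$, with $s_0\ge6$. For forces in this ball, the functions $\bar u$ of Lemma \ref{response} have a common bound $C_0$ in $W^{1,\infty}$. Let $D$ be given by Lemma \ref{cover}, and fix an integer
\[
m>(2s+1)D .
\]
By Lemma \ref{rank}, the ball contains a smooth $f$ with $\dim\mathcal V_2\ge m+1$ on $\mathcal K(f)$. We may assume that $\mathcal K(f)$ is not empty.

Every trigonometric polynomial is a difference of two squares. By compactness, there are trigonometric polynomials $a_1,\dots,a_J$ and times $t_0,\dots,t_I$ such that the matrix
\[
M_{ij}(u)=\frac12\int a_j^2\left(|u(t_i)|^2-|u(t_0)|^2\right)dx
\]
has rank at least $m$ on $\mathcal K(f)$. Its $m$th singular value is then bounded below on a neighbourhood of $\mathcal K(f)$.

With each $a_j$ associate $d$ waves having a common weight $\theta_j$. The $k$th of them has $n$ along the $k$th axis and $e$ along the next axis, in cyclic order. All the lengths $|n|$ are chosen distinct. Since $\operatorname{div}u=0$, the sum of $Q+2L$ over these $d$ waves is $\frac12\int a_j^2|u|^2$.

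Call $\theta\in[0,1]^J$ bad if $\mathcal K(f_{K,\theta})$ contains a solution $u$ with constant enstrophy. For such a solution, \eqref{rb} gives
\begin{equation}\label{slab}
M(\bar u)\theta=\varepsilon^{-2}\left(\|\bar u(t_i)\|^2-\|\bar u(t_0)\|^2\right)_{1\le i\le I}+O(1/K).
\end{equation}
For large $K$ all these $\bar u$ are close to $\mathcal K(f)$, so the lower bound on the singular value holds for them. By \eqref{ra} and Lemma \ref{cover}, with $\delta=C\varepsilon^2/K=CK^{-2s-1}$, they fall into $O(K^{(2s+1)D})$ classes. Within one class, both sides of \eqref{slab} vary by $O(1/K)$ when $\bar u$ varies. Hence the bad parameters belonging to one class satisfy $|M\theta-y|\le C/K$ for a single matrix $M$ and a single vector $y$. They lie in a set of measure $O(K^{-m})$.

All the bad parameters therefore lie in a set of measure $O(K^{(2s+1)D-m})$, which tends to zero. For large $K$ some $f_{K,\theta}$ is in the given ball and not in $\mathcal B_{\rho,\eta}$. This proves the theorem.
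\end{proof}

It remains to exhibit forces for which a non-steady state is the one actually observed.

\begin{thm}\label{nsexample}
For $d=2$ and for $d=3$, and $\nu=1$, there are a rectangular torus and a nonempty open set of forces in $\mathcal F$ with the following property. For all large $N$, equation \eqref{visc} has an attracting periodic orbit, and the stationary states $\mu_N$ on these orbits do not have property \textup{(E)}. In particular this happens for some forces with finitely many Fourier modes.
\end{thm}

We use a perturbation of the long wave instability of Kolmogorov's flow. The linear theory and the first bifurcation of this flow are classical \cite{MS,Yud,Siv}. We derive the facts that we need.

\begin{ex}\label{travel}
\textbf{A stable travelling wave.} Let the periods in $x$ and $y$ be $2\pi/\kappa$ and $2\pi$, and let $f=(-U''(y),0)$, where $U=R\sin y+\delta\cos2y$. For suitable small $\kappa>0$ and $\delta\neq0$, and suitable $R$ near $\sqrt2$, the full equation has a non-steady periodic solution whose nontrivial Floquet multipliers lie inside the unit circle.
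\end{ex}

\begin{proof}
Linearize at $(U,0)$. Perturbations independent of $x$ decay. A stream function $e^{\zeta t+ikx}\phi(y)$, with $k$ a positive multiple of $\kappa$, satisfies
\begin{equation}\label{OS}
\zeta\Delta\phi+ik(U\Delta\phi-U''\phi)=\Delta^2\phi,\qquad\Delta=\partial_y^2-k^2 .
\end{equation}

Let first $\delta=0$ and $\re\zeta\ge0$, and put $l_n=n^2+k^2$. Multiplying by $(\Delta+1)\bar\phi$ gives $\sum l_n(l_n-1)(l_n+\re\zeta)|\hat\phi_n|^2=0$. Together with the $y$-average of \eqref{OS}, this excludes $k\ge1$. For $k<1$ the numbers $d_n=(l_n-1)\hat\phi_n$ satisfy
\[
b_nd_n+d_{n-1}-d_{n+1}=0,\qquad b_n=\frac{2l_n(l_n+\zeta)}{kR(l_n-1)} .
\]
Multiplying by $\bar d_n$ and summing over $n\ge1$, or over $n\le-1$, we get $d_0\ne0$ and $|d_{\pm1}|\le|d_0|/\re b_1$. The equation for $n=0$ then gives $|b_0|\re b_1\le2$, and so
\begin{equation}\label{necessary}
R^2\ge\frac{2(1+k^2)^2}{1-k^2}\cdot\frac{|k^2+\zeta|}{k^2}.
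\end{equation}

For small $k$ and $\zeta$, the part of \eqref{OS} with zero $y$-average determines $\phi$ analytically from its average $\av\phi$, which we normalize to $1$. The average of \eqref{OS} is then $\zeta=-k^2-ik\av{U\phi}$. Thus there is exactly one eigenvalue near zero, and it is simple. Let $\Theta$ and $\Xi$ have zero mean, with $\Theta''=U$ and $\Xi''=\Theta$. Expanding in $k$,
\[
\zeta=k^2\big(\av{\Theta'^2}-1\big)-ik^3\av{\Xi\,(U^2-U''\Theta)}+O(k^4).
\]
At $\delta=0$ the eigenvalue is real by symmetry, and for small $k>0$
\begin{equation}\label{drift}
\partial_R\zeta=Rk^2+O(k^4)>0,\qquad\partial_\delta\im\zeta=-\tfrac9{16}R^2k^3+O(k^4)\ne0 .
\end{equation}
When $\delta=\zeta=0$ we have $\phi=1+ikR(1-k^2)(1+k^2)^{-2}\sin y+O(k^4)$. Hence the mode $k=\kappa$ is neutral at $R_c^2=2+6\kappa^2+O(\kappa^3)$. By \eqref{necessary}, the modes $k\ge2\kappa$ are stable for $R^2<2+24\kappa^2$, and any non-decaying eigenvalue with $k=\kappa$ is near zero. So at $R_c$ the centre space has one complex coordinate $z$, and the rest of the spectrum is stable. The reduced equation is
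\begin{equation}\label{landau}
\dot z=z\big(\zeta+\gamma|z|^2+O(|z|^4)\big),
\end{equation}
with $\gamma$ real when $\delta=0$.

We find the sign of $\gamma$ from the direction of the steady branch. Put $X=\kappa x$. Let $v(X)$ be the $y$-average of the second velocity component, and let $\chi$ be the part of the stream function with zero $y$-average, so that the first component is $\chi_y$. The averaged steady equation is $v_{XX}=-\partial_X\av{\chi_X\chi_y}$. By reflection in $y$, its right side is odd in $v$, so on the branch $v=r\cos X+O(r^3)$. Up to third order in $r$, only finitely many harmonics in $X$ occur, and the Taylor coefficients of $\chi$ are smooth at $\kappa=0$. For $\kappa=0$ we have $\chi_{yyy}+R\sin y=v\chi_{yy}$, that is, $\chi_y=\im\big(Re^{iy}/(1+iv)\big)$. The averaged equation becomes
\[
\partial_X\Big[\Big(1-\frac{R^2}{2(1+v^2)^2}\Big)v_X\Big]=0 .
\]
Its $\cos X$ component is $(R^2/2-1)r-R^2r^3/4$ to third order. For small $\kappa>0$ it follows that $R^2-R_c^2=(1+O(\kappa))r^2+O(r^4)$. With \eqref{drift} this gives $\gamma<0$.

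Fix such a $\kappa$ and take $\delta\ne0$ small. Translation invariance keeps the form \eqref{landau}, and $\re\gamma<0$ by continuity. By \eqref{drift}, $\zeta$ now crosses the imaginary axis away from zero. Just above the crossing, \eqref{landau} has an exponentially attracting circle on which $z$ rotates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nsexample}]
For $d=2$ take the orbit of Example \ref{travel}. For $d=3$ take the same orbit on a torus whose third period $\ell$ is small. It remains exponentially stable. Indeed, the linearization separates the harmonics in the third variable, and the nonzero ones decay at a rate at least $(2\pi/\ell)^2-\|\nabla u\|_\infty$. The zero harmonic consists of the planar problem and an advected and diffused third component of zero mean.

The orbit persists for all nearby forces. By Theorem \ref{generic}, its enstrophy is not constant for some of them, and this is an open condition. Fix a force in this open set.

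The maps $P_NB(P_N\cdot,P_N\cdot)$ converge to $B$ in the norm of bilinear maps $H^2\times H^2\to H^{1/2}$. A hyperbolic periodic orbit of a semilinear parabolic equation persists under perturbations which are small in $C^1$ \cite[Chapter 8]{Henry}. So for large $N$ equation \eqref{visc} has an attracting periodic orbit, and these orbits converge to that of the full equation. The limit state is carried by an orbit with non-constant enstrophy, and Theorem \ref{criterion} excludes (E).
\end{proof}

\section{Conclusion}
At fixed viscosity, the enstrophy preserving feedback does not in general reproduce the statistics of the viscous flow. It can do so only if that flow already has constant enstrophy. For the Navier--Stokes equations with a generic smooth force, this means that the flow is steady. In the sabra example the two equations differ in the mean injected power, by an amount which does not vanish as the cutoff is removed. The reason for the failure is that the modes added by raising the cutoff carry too little enstrophy to act as a reservoir for the others.

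Several questions remain. Theorem \ref{generic} holds for each viscosity, however small, but it gives no lower bound for the discrepancy which is uniform as $\nu\to0$. Equivalence for large scale observables in that limit is still possible, and our results do not contradict the approximate agreement found numerically. Theorem \ref{generic} also does not decide the case of a prescribed force. Finally, its proof uses the advection of very small scales by large ones, which shell models omit. We do not know whether it holds for the sabra model.

\end{document}
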